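# On Integral Load Balancing in Slowly Changing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indivisible units of load can be balanced perfectly in a static connected network. Gilbert, Meir, Paz and Schwartzman showed that this fails in a dynamic one: against every matching-based algorithm, an adaptive adversary can keep two of the $n$ loads $n-1$ apart. Their adversary may change $\Theta(n)$ edges in every round. We ask what an adaptive adversary can do with $c$ edge changes per round, averaged over windows of $n$ rounds, while keeping the network connected.

For $n^{-1/3}\le c\le n$, we show that the smallest gap a polynomial-time local algorithm can guarantee with high probability is $n^{1/4}c^{3/4}$, up to polylogarithmic factors. In particular, one change per round on average already forces a gap of about $n^{1/4}$.

The lower bound allows randomization, unbounded messages and any number of load exchanges. Once $c$ exceeds a suitable multiple of $\log n$, its adversary changes at most $c$ edges in every single round. The upper bound is attained by a randomized matching-based algorithm, for nodes that have identifiers and know $n$, $c$ and the total load.

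## 1 Introduction

In distributed load balancing, the nodes of a network pass work to one another until all of them hold about the same amount. Work usually comes in units that cannot be split, and this restriction interacts badly with changes in the network. We determine how the damage depends on the rate of change.

**Locality.** Time proceeds in rounds, and nodes communicate only with their current neighbors. Information therefore travels a constant number of hops per round. An algorithm is *matching-based* if, in addition, each node exchanges load with at most one neighbor per round.

**Dynamic networks.** The graph of each round is connected, and is chosen by an *adaptive* adversary who sees the execution so far. If loads are divisible, such an adversary can delay balancing but cannot prevent it [5, 8, 12].

**Balance.** The *gap* of a load vector is its largest entry minus its smallest. With integral loads, a static network can reach gap at most $1$. In contrast, Gilbert, Meir, Paz and Schwartzman [8] proved that an adversary who keeps re-sorting a line can hold every matching-based algorithm at gap $n-1$ forever. They also showed that a little random noise in the topology destroys this obstruction.

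**Churn.** The adversary of [8] may swap every pair of nodes that has just exchanged load, which takes $\Theta(n)$ edge changes per round. One may therefore suspect that the obstruction is fragile in a second way, and disappears when the network changes slowly. We say that a dynamic network has *churn* $c$ if any $n$ consecutive rounds contain at most $cn$ edge insertions and deletions.

### 1.1 Results

Throughout, $n^{-1/3}\le c\le n$, and $T$ is the total load. We answer two questions.

1. **Does slow change make integral balancing possible?** No. Churn $c$ suffices to hold every polynomial-time local algorithm at gap $\tilde\Omega(n^{1/4}c^{3/4})$.
2. **Can the adversary force more?** No. A randomized matching-based algorithm reaches gap $\tilde O(n^{1/4}c^{3/4})$ in polynomial time.

Up to polylogarithmic factors, the threshold is $1$ for one change every $n^{1/3}$ rounds, $n^{1/4}$ for one change per round, and $n$ at the rate used in [8].

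#### 1.1.1 An impossibility result

For every local algorithm and every horizon $t$, we give an adversary of churn $c$ and an instance with average load
$$\Omega\!\left(\frac{n^{1/4}c^{3/4}}{\log^3(nt)}\right),$$
rounded down, in which with high probability some node is empty after each of the first $t$ rounds (Theorem 5). Against deterministic algorithms this holds forever, with $\log^3 n$ in the denominator. For $c$ above a suitable multiple of $\log(nt)$, no round has more than $c$ changes.

Here is the informal reason for the exponents. Cut a line into $K=\sqrt{nc}$ pieces of length $s=\sqrt{n/c}$. The adversary can afford to reverse each piece at random every $s$ rounds, before its middle learns which way it faces. Load then merely diffuses between pieces. At gap $\Delta$, diffusion lowers the sum of squares of the piece-averaged loads by about $\Delta^2/K$ per round.

However, a piece with a fractional average must contain unequal loads. By swapping two well-chosen nodes, the adversary wins back a constant amount of this potential. The two effects cancel when $\Delta^2\approx cK$.

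#### 1.1.2 An algorithm

Suppose that nodes have identifiers, know $n$, $c$ and $T$, and can send $O(1)$ numbers per message. Our algorithm reaches gap
$$O\!\left(n^{1/4}c^{3/4}\log^{7/2}n\right)$$
with high probability in $O(n^{3/2}\sqrt c\,\log^4 n\,\log T)$ rounds, on arbitrary connected graphs (Theorem 11). It never increases the gap.

The nodes run a deterministic process on real numbers that uses only swaps and pairwise averages, and the loads imitate it with randomized rounding. An adaptive adversary can exploit the rounding errors, but each edge change is described by $O(\log n)$ bits. The process finishes fast enough for a union bound over everything the adversary could have done in the meantime.

### 1.2 Related work

Nedić et al. [12] and Dinitz et al. [5] proved convergence bounds of roughly $n^2$ rounds for divisible loads in dynamic networks. The closest work to ours is that of Gilbert et al. [8], from which we take the model and the idea of tracking prefix sums on a line. To our knowledge, the achievable gap has not been studied as a function of the number of edge changes.

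Randomized rounding along matchings was analyzed by Friedrich and Sauerwald [7], Sauerwald and Sun [14], and Berenbrink et al. [3], for matchings that do not react to the rounding. The telescoping estimate in Lemma 9 is that of [14]. Taking a union bound over the few possible behaviors of an adaptive adversary resembles the computation-paths method in robust streaming [2].

Our real-valued process uses the ruling sets of Awerbuch et al. [1], heavy paths [16], and locally dominant edges [13]. It moves values along paths at constant speed, as lifted Markov chains do [4].

Exact balance has been studied for mobile agents under the name *dispersion*. Kshemkalyani, Molla and Sharma [9] prove an impossibility result that, like ours, exploits the difficulty of orienting a path locally. Saxena, Kaur and Mondal [15] treat graphs that miss few edges of a fixed footprint.

**Recent developments.** Networks with few edge changes per round appear in decentralized optimization [10, 11], and Dvinskikh et al. [6] study consensus under other notions of slow variation. These works concern convergence rates for real values, where no gap persists.

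## 2 Preliminaries

**Model.** A dynamic graph is a sequence of connected graphs on the same $n$ nodes. A *change* in a round is an edge that belongs to exactly one of the graphs of that round and the previous one. Nodes start together and always know their current neighbors. Loads $w(v)$ are nonnegative integers with sum $T$, and we set $\mu=T/n$. The adversary sees the past, but not future random choices.

We assume that $n$ is large, take logarithms to base $2$, and write $\|\cdot\|$ for the Euclidean norm. We set $K=\sqrt{nc}$. In our range of $c$,
$$cK=\left(n^{1/4}c^{3/4}\right)^2\ge1 .$$

**A note on computational models.** Our algorithm follows the round structure of [8]. A node sends a message to its neighbors, receives responses, and may then exchange load with one neighbor by mutual agreement. Nodes have distinct identifiers of $L=O(\log n)$ bits and know $n,c,T$. A message holds $O(1)$ identifiers, counters and real numbers. We do not count the bits of a real number.

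The lower bound applies to a wider class, which we call *local algorithms*. A round consists of at most $\nu$ synchronous message exchanges between neighbors, for a constant $\nu\ge1$. Messages have any size, and any of them may carry load. A node's actions may depend on its identifier, its history, its set of neighbors, the initial configuration, and private or shared random bits.

## 3 Mixing real values

In this section each node holds a real *value* $x(v)$, possibly negative. We describe a procedure $\mathsf{Mix}(Q,\Delta)$, for $Q\ge1$ and $\Delta>0$, that brings the gap down to $\Delta$ when $\|x\|^2\le Q\Delta^2$. Section 4.2 needs two features of it: it uses only swaps and averages, and its running time scales with $Q$.

### 3.1 The procedure

The procedure has a resolution $g$, fixed below. The *interval* of an edge is the real interval between the values at its endpoints. An edge is *steep* if its interval has length at least $g$.

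**Greedy rounds.** A steep edge with interval $[a,a+\gamma]$ has *class* $k=\lfloor\log(\gamma/g)\rfloor$ and *index* $\lfloor a/(2^{k+1}g)\rfloor$. Steep edges are ranked by class, then by the parity of the index, and then by the identifiers of their endpoints. In a greedy round, every node picks its highest-ranked steep edge. If both endpoints pick the same edge, they average their values.

If $Q<1/c$, the procedure consists of greedy rounds only, with $g=\Delta/(128Q)$. Otherwise set
$$\rho=\lceil\sqrt{n/c}\,\rceil,\qquad h=L\rho,\qquad D=28ch,$$
$$N=(2n/\rho+4D+1)(2\log n+1),\qquad g=\frac{\Delta}{14N\log n}.$$
Note that $N=O(K\log^2n)$. The procedure then runs in *epochs* of $7h$ rounds. A node is *touched* once one of its edges has changed in the current epoch.

**Building highways.** An epoch begins with three parts of $h$ rounds each.

1. All nodes start as candidates. For $i=1,\dots,L$, the candidates whose $i$-th identifier bit is $0$ flood a signal for $\rho$ rounds. A candidate whose $i$-th bit is $1$ withdraws if it hears the signal.
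2. The surviving candidates become roots, of depth $0$. In each round, a touched node that is not yet in a tree also becomes a root. Tree nodes announce their depths, and any other node that hears an announcement adopts a sender as its parent.
3. A node of depth $d\ge1$ reports its subtree size to its parent in round $h-d+1$. If that edge is absent, it becomes a root and keeps its depth label. Each node calls a child with the largest report its *heavy child*.

The edges to heavy children form node-disjoint paths with at most $h+1$ nodes each. We call them *highways*.

**Running the highways.** The rest of the epoch consists of $2h$ *steps*, each a greedy round followed by a *highway round*. A highway edge is *active* in step $t$ if the depth of its upper endpoint has the parity of $t$. The active edges form a matching. In the highway round, the endpoints of each active edge that is present average their values if the edge is steep, and swap them otherwise.

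### 3.2 Analysis

Neither operation increases the gap or $\|x\|$. Averaging two values at distance $\gamma\ge g$ changes them by $\gamma$ in total, and lowers $\|x\|^2$ by $\gamma^2/2\ge g\gamma/2$.

**Lemma 1.** *In a greedy round, the union of the intervals of all steep edges has measure at most $24$ times the total length of the intervals of the edges that average.*

*Proof.* A steep edge that does not average is adjacent to a steep edge of higher rank. So every steep edge $e$ starts a chain of adjacent edges of increasing rank, ending at an edge $f$ that averages. Let $f$ have class $k$ and length $\gamma$.

Consecutive intervals in the chain intersect. Hence two consecutive edges of the same class have indices that differ by at most one. Within a class the parity of the index never decreases, so the index changes at most once. The chain's intervals of class $k'$ thus lie in an interval of length $3\cdot2^{k'+1}g$.

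The union of all the chain's intervals is connected, and has length at most $12\cdot2^kg\le12\gamma$. So the interval of $e$ lies within distance $12\gamma$ of the midpoint of the interval of $f$. ∎

An epoch is *good* if it contains at most $D$ changes. An edge is *stable* if it is present throughout the epoch. A *segment* is a subpath of a highway, possibly a single node, all of whose edges are stable.

**Lemma 2.** *In every round of a good epoch, any two nodes are joined by a path consisting of at most $N$ node-disjoint segments and at most $N$ other edges.*

*Proof.* We first check that every node $v$ joins a tree. Tracing back the signals that caused withdrawals gives a walk $u_0,\dots,u_k=v$ from a survivor $u_0$. Here $k\le h$, and each edge of the walk was present at some time in part 1. By induction, $u_i$ is in a tree after $i$ rounds of part 2: in round $i$, either the edge $u_{i-1}u_i$ is present or $u_i$ is touched.

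The stable edges form a graph with at most $D+1$ components. Two survivors are at distance more than $\rho$ in this graph, since their identifiers differ in some bit. In a component with several survivors, the balls of radius $\lfloor\rho/2\rfloor$ around them are disjoint and have at least $\rho/2$ nodes each. So there are at most $2n/\rho+D+1$ survivors.

Every other root is one of at most $2D$ touched nodes. Deleting the unstable tree edges therefore leaves at most $2n/\rho+4D+1$ trees.

The current graph is connected and contains these trees. Hence any two nodes are joined by a path that visits each tree at most once, and follows tree edges inside it. The subtree size at least doubles from a non-heavy child to its parent, so a tree path splits into at most $2\log n+1$ segments. ∎

Think of each value as sitting on a *carrier*. Two carriers *meet* when their nodes interact in a highway round. They then trade places, whether or not they average, and afterwards their values differ by less than $g$. Let $\delta_a(t)$ be the total absolute change of the value on carrier $a$ during step $t$, and let
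$$U_a(t)=\sum_{i=0}^{h-1}\frac{\delta_a(t+i)}{i+1}.$$

**Lemma 3.** *Let $t\le h$, and let $S$ be a segment whose first and last edges are active in step $t$. At the start of step $t$, the values at the two ends of $S$ differ by at most $4g\log n+32\sum_aU_a(t)$, where the sum is over the carriers then on $S$.*

*Proof.* The segment has an even number $2r$ of nodes, with $r\le h$. List its carriers in order as $a_1,b_1,\dots,a_r,b_r$. Until it reaches an end of $S$, each $a_p$ moves one place forward per step, and each $b_q$ one place backward. So for $p\le q$, the carriers $a_p$ and $b_q$ meet in step $t+q-p$.

Suppose that every carrier of a set $X$ meets every carrier of a set $Y$ within the $\ell$ steps starting at $t$. Averaging over all pairs shows that the mean values of $X$ and $Y$ at the start of step $t$ differ by at most
$$g+\frac1{|X|}\sum_{a\in X}\sum_{i<\ell}\delta_a(t+i)+\frac1{|Y|}\sum_{a\in Y}\sum_{i<\ell}\delta_a(t+i).\tag{1}$$

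Let $d$ be the largest integer with $2^{d+1}-1\le r$, and put
$$X_k=\{a_p:p\le2^k\},\qquad Y_k=\{b_q:2^k\le q<2^{k+1}\}.$$
Let $X'_k,Y'_k$ be the mirror images of these sets in $S$. Apply (1) to consecutive sets of the sequence
$$X_0,Y_1,X_1,\dots,Y_d,X_d,\ X'_d,Y'_d,\dots,X'_1,Y'_1,X'_0 ,$$
which leads from $\{a_1\}$ to $\{b_r\}$. All the required meetings take place. For the middle pair, this is because $2^d\le r+1-2^d$.

There are $4d+1\le4\log n$ comparisons. A comparison involving a set of size $2^k$ can use $\ell\le\min\{2^{k+2},r\}$. A carrier lies in at most two sets of each size, and each set is used at most twice. So the total coefficient of $\delta_a(t+i)$ is at most
$$\sum_{k:\,2^{k+2}\ge i+1}\frac4{2^k}\le\frac{32}{i+1}.\qquad∎$$

**Proposition 4.** *There is a number of rounds $R=O(QK\log^4n)$, depending only on $n,c,Q$, with the following property. If initially $\|x\|^2\le Q\Delta^2$, and $\mathsf{Mix}(Q,\Delta)$ runs for $R$ rounds that contain at most $2cR$ changes, then the final gap is at most $\Delta$.*

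*Proof.* **The case $Q<1/c$.** While the gap exceeds $\Delta$, some node has $|x(v)|>\Delta/2$. Fewer than $16Q<n$ nodes have $|x(v)|>\Delta/4$. So the intervals along some path of at most $16Q$ edges cover a range of length $\Delta/4$. Non-steep edges cover at most $\Delta/8$ of it.

By Lemma 1, the round lowers $\|x\|^2$ by $\Omega(g\Delta)=\Omega(\Delta^2/Q)$. Hence $O(Q^2)$ rounds suffice, and $Q<1/c\le K$.

**The case $Q\ge1/c$.** Consider a good epoch that ends with gap above $\Delta$, and a step $t\le h$. In the greedy round of this step, join a largest value to a smallest one by the path of Lemma 2. Remove from each segment its first and last edges if they are inactive. The path now consists of at most $N$ segments to which Lemma 3 applies, and at most $3N$ other edges. Lemmas 1 and 3 give
$$\Delta\le 4Ng\log n+3Ng+32\sum_aU_a(t)+24\sum_a\delta_a(t).$$

The first two terms add up to at most $\Delta/2$. Summing over $t\le h$ shows that the values change by $\Omega(h\Delta/\log n)$ in total during the epoch. So $\|x\|^2$ falls by $\Omega(h\Delta^2/(N\log^2n))$.

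This can happen in at most $E=O(QN\log^2n/h)$ epochs. We run $2(\lfloor E\rfloor+1)$ epochs. They contain at most $D/2$ changes on average, so at least half of them are good, and the gap must reach $\Delta$. Finally, $R=O(QK\log^4n+h)$, and $h=O(K\log n/c)=O(QK\log n)$. ∎

## 4 Integral load balancing

### 4.1 Impossibility under bounded churn

**Theorem 5.** *For every $\nu$ there are constants $\alpha,C>0$ such that the following holds for $n^{-1/3}\le c\le n$ and $t\ge1$. There are an integral load vector with average at least*
$$\left\lfloor\frac{\alpha\,n^{1/4}c^{3/4}}{\log^3(nt)}\right\rfloor$$
*and a randomized adaptive adversary of churn $c$ such that, for every local algorithm, with probability at least $1-1/n$ some node has load $0$ after each of the first $t$ rounds. If $c\ge C\log(nt)$, no round has more than $c$ changes.*

*For every deterministic local algorithm, there is an adversary that achieves this with certainty and forever, with $\log n$ in place of $\log(nt)$.*

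The proof occupies this subsection.

**The line.** Let $\lambda=\Theta(\log(nt))$ be a sufficiently large even integer. For an integer $p\ge1$, put
$$m=28\lambda2^p,\qquad s=2m(2^p-1),\qquad J=2pm,$$
and take the least $p$ for which $s\ge10\nu\sqrt{n/c}$. Let $H=\lfloor n/(24s\lambda J)\rfloor$.

We have $m=O(\sqrt{s\lambda})$. Moreover, either $p=1$ and $s=112\lambda$, or $s=O(\sqrt{n/c})$ and $p=O(\log n)$. In both cases
$$\frac{n}{24s\lambda J}=\Omega\!\left(\frac{n}{p(s\lambda)^{3/2}}\right)=\Omega\!\left(\frac{n^{1/4}c^{3/4}}{\lambda^3}\right).\tag{2}$$
If $H=0$, the theorem is trivial for small $\alpha$, so assume $H\ge1$.

The graph is always a line, whose positions are grouped as follows.

| Name | Consists of |
|---|---|
| cell | $s$ consecutive positions |
| gate | two cells |
| block | $\lambda$ gates |
| section | six blocks |
| junction | the last three blocks of a section and the first three of the next |

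Cells, gates, blocks and sections each partition the line. Within a section or a junction we number the blocks $1,\dots,6$, and call blocks $3$ and $4$ *central*.

There are $\sigma=HJ+1$ sections, which use between $n/4$ and $n$ nodes. The remaining nodes are attached permanently, as leaves, to one node of the line. We regard that node as simulating them and holding their load.

**The initial loads.** All cells of a section start with the same total load, which is $sH$ in the first section. From each section to the next, this number decreases by the *drop* of the junction between them. The first $J$ drops are
$$\underbrace{1,\dots,1}_{m},\ \underbrace{2,\dots,2}_{m},\ \dots,\ \underbrace{2^{p-1},\dots,2^{p-1}}_{2m},\ \dots,\ \underbrace{2,\dots,2}_{m},\ \underbrace{1,\dots,1}_{m}.$$
They sum to $s$, and this pattern is used $H$ times. Each use is a *ramp*, along which the load per node descends from an integer $j$ to $j-1$.

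The last section is empty. By symmetry, the average load on the line is $H/2$, so $T/n\ge H/8$. By (2), this is the average load claimed.

Let $P(y)$ be the current load on the first $y$ positions, and let $B(y)$ be its initial value. We evaluate both only at cell boundaries, and we identify a gate with the boundary $y$ at its middle. The adversary aims to keep $P(y)\ge B(y)$ at enough gates.

**Gates.** To *build* a block, the adversary first divides its gates into two halves of size $\lambda/2$. The division is arbitrary unless specified below. It then reverses the path in each gate independently with probability $1/2$. The *value* of a gate,
$$\operatorname{val}(y)=\tfrac12\big(P(y-s)+P(y+s)\big),$$
is recorded at this moment, and does not depend on the reversals.

A gate is *live* until the adversary rearranges one of its cells or swaps one of its nodes. Its *lifetime* is the first $\lfloor(s-2)/\nu\rfloor$ rounds after it is built.

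Fix the algorithm's random bits. In a live gate, only the two end nodes have neighbors outside the gate, and their influence advances one hop per message exchange. So during the lifetime, all transfers over the middle edge are determined by the states of the gate's nodes at the time of building.

Name the two cells $A$ and $A'$ before the reversal, and let $w(A),w(A')$ be their loads at that time. Let $F$ be the net load sent from $A$ to $A'$ up to a given time, assuming that the gate stays live. The *tilt* of the gate at that time is
$$\pm\Big(\tfrac12\big(w(A)-w(A')\big)-F\Big),$$
with the plus sign if $A$ is placed on the left. For a live gate within its lifetime,
$$P(y)=\operatorname{val}(y)+\operatorname{tilt}(y)+G(y),\tag{3}$$
where $G(y)$ is the net load that the adversary's node swaps have carried leftwards over $y$ since the gate was built.

**Lemma 6.** *With probability at least $1-1/n$, the following holds for every block built up to round $t$. At every time in its lifetime, each half of the block contains five gates of tilt at least $0$, and five gates of tilt at most $0$.*

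*Proof.* Condition on the algorithm's random bits and on the execution before the block is built. At any given time, the tilts are fixed numbers multiplied by independent fair signs. So a given half fails for a given sign with probability at most $\lambda^42^{-\lambda/2}$. Under the schedule below, $O(nt)$ blocks are built, each with a lifetime of less than $n$ rounds. A union bound completes the proof. ∎

We assume this event from now on. If the adversary ever cannot follow its instructions, it stops changing the graph.

Call a block *safe* if all but at most four of its gates are live, and each live gate has $\operatorname{val}(y)+G(y)\ge B(y)$. By (3) and Lemma 6, a safe block contains a gate with $P(y)\ge B(y)$ at all times in its lifetime.

**The adversary's cycle.** Before the first round, the adversary builds all blocks. They are safe, since $B$ is linear on each gate. It then repeats three phases:

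1. refresh the sections, one at a time;
2. refresh the junctions, one at a time;
3. repair the ramps.

To *refresh* a section or junction, the adversary finds points $y_L$ in block $1$ and $y_R$ in block $6$ at which $P\ge B$. These are gates of safe blocks, or ends of the line, where $P=B$. It sorts the cells between $y_L$ and $y_R$ by non-increasing load, and builds blocks $2,\dots,5$. Only edges between cells are affected, so a refresh makes at most $2(12\lambda+1)\le26\lambda$ changes.

**Lemma 7.** *After the refresh of a section, or of a junction with drop $1$, all new gates have $\operatorname{val}\ge B$. After the refresh of a junction with drop $\kappa\ge2$:*

1. *all new gates have $\operatorname{val}\ge B-3\lambda\kappa$;*
2. *if some central gate has $\operatorname{val}<B$, then all gates of blocks $2$ and $5$ have $\operatorname{val}\le B+12\lambda\kappa$.*

*Proof.* Consider $P$ after the sorting and before the reversals. In the first case, the initial cell loads in the refreshed part lie in $\{\beta,\beta-1\}$ for some integer $\beta$. Take a cell boundary $y$ between $y_L$ and $y_R$.

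If all cells between $y_L$ and $y$ have load at least $\beta$, then $P(y)-P(y_L)\ge B(y)-B(y_L)$. Otherwise, by sorting and integrality, all cells between $y$ and $y_R$ have load at most $\beta-1$, and so $P(y_R)-P(y)\le B(y_R)-B(y)$. Either way $P(y)\ge B(y)$. Since $B$ is linear on each gate, $\operatorname{val}\ge B$.

In the second case, let $\Lambda$ be the linear function that agrees with $B$ at the two ends of the junction. The junction has $6\lambda$ cells on each side of its drop, so $0\le B-\Lambda\le3\lambda\kappa$ on it. The function $P-\Lambda$ is concave between $y_L$ and $y_R$ and nonnegative at both. It is therefore nonnegative in between, which gives (1).

If a central gate has $\operatorname{val}<B$, then $P-\Lambda<3\lambda\kappa$ at one of its two ends. This point is at least one block away from both ends of the stretch formed by blocks $2,\dots,5$. A nonnegative concave function on that stretch is at most four times its value at such a point. Hence $P\le\Lambda+12\lambda\kappa$ on the stretch, which gives (2). ∎

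**Repairing a ramp.** Consider a ramp that descends from $j$ to $j-1$, with junctions $1,\dots,J$. Call a node *light* if its current load is at most $j-1$, and *heavy* otherwise. By integrality, heavy nodes have load at least $j$. Define two families of windows, each of seven blocks:

- $W_i$ runs from block $2$ of junction $i-1$ through block $2$ of junction $i$;
- $W'_i$ runs from block $5$ of junction $i$ through block $5$ of junction $i+1$.

The adversary sets $i=2$ and $i'=J-1$. While $i\le i'$, it performs the first applicable operation:

- If $W_i$ has no light node, increase $i$.
- If $W'_{i'}$ has no heavy node, decrease $i'$.
- Otherwise, swap the positions of a least loaded node of $W_i$ and a most loaded node of $W'_{i'}$. Then increase $i$ and decrease $i'$.

A swap makes at most $8$ changes. Its *gain* is the difference between the two loads. The gain is positive, and is added to $G$ at all gates between the two nodes.

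The algorithm keeps running between these operations, and may try to move its light nodes out of the adversary's way. The next proof uses both signs in Lemma 6 to rule this out.

**Lemma 8.** *After the repair, the central blocks of all junctions of the ramp are safe.*

*Proof.* A block lies in at most four windows, each of which supplies at most one node. So it loses at most four gates. By Lemma 7, it remains to consider a junction $r$ with drop $\kappa\ge2$ in which some central gate has $\operatorname{val}<B$. We must show that swaps of total gain at least $3\lambda\kappa$ cross both of its central blocks.

Since $2\le r\le J-1$, there is a first moment at which $i>r$ or $i'<r$. All swaps made up to that moment cross these blocks. Suppose first that $i>r$. For $2\le k\le r$, let $\gamma_k$ be the gain of the swap that used $W_k$, or $0$ if there was none. Put $\gamma_1=0$.

Let $y_0$ be the left end of the ramp's first section, and define the *deficit* of a gate by
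$$\operatorname{def}(y)=B(y_0)+j(y-y_0)-\operatorname{val}(y).$$
When it builds block $2$ of junction $k$, the adversary chooses the two halves according to deficit. Thus there is a deficit $d_k$ of one of the gates such that one half has deficits at most $d_k$, and the other at least $d_k$.

Consider the time just before the operation that moves $i$ past $k$. By Lemma 6, there are live gates

- $y$ in block $2$ of junction $k-1$, with deficit at most $d_{k-1}$ and tilt at least $0$;
- $y'$ in block $2$ of junction $k$, with deficit at least $d_k$ and tilt at most $0$.

The only earlier swap that can have an endpoint between them is the one that used $W_{k-1}$. So (3) gives
$$j(y'-y)-\big(P(y')-P(y)\big)\ \ge\ d_k-d_{k-1}-\gamma_{k-1}.$$
The left side is the sum of $j-w(v)$ over at most $14s\lambda$ nodes of $W_k$, and each term is at most $\gamma_k$. Summing over $k$ gives
$$(14s\lambda+1)\sum_{k=2}^r\gamma_k\ \ge\ d_r-d_1 .\tag{4}$$

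Junction $1$ has drop $1$, and its block $2$ lies in the ramp's first section. So $d_1\le0$ by Lemma 7.

Junction $r$ is preceded by $m$ consecutive junctions of drop $\kappa/2$. In the section after the $k$-th of them, each of the $12\lambda$ cells starts with load at most $sj-k\kappa/2$. For $k\le m-1$, this section lies entirely to the left of junction $r$. Together with Lemma 7(2), this yields
$$d_r\ \ge\ 12\lambda\sum_{k=1}^{m-1}\frac{k\kappa}2-12\lambda\kappa\ =\ 3\lambda\kappa\,(m^2-m-4).$$
Our parameters satisfy $14s\lambda+1=m^2-28\lambda m+1\le m^2-m-4$. So (4) gives total gain at least $3\lambda\kappa$.

The case $i'<r$ is the mirror image, since the sequence of drops is symmetric. It uses the windows $W'_k$, the terms $w(v)-(j-1)$, and blocks $5$. Their halves are chosen according to the *surplus* $B(y_1)-(j-1)(y_1-y)-\operatorname{val}(y)$, where $y_1$ is the right end of the ramp's last section. ∎

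**Completing the proof of Theorem 5.** A cycle has at most $3\sigma$ operations, and we pad it to exactly this number. Each makes at most $26\lambda$ changes. The adversary performs its $k$-th operation overall right after round $\lceil52\lambda k/c\rceil$.

Any $u$ consecutive rounds then contain at most $cu/2+26\lambda$ changes. Since $H\ge1$, we have $52\lambda\le n^{1/3}\le cn$, so the churn is at most $c$. If $c\ge52\lambda$, every round has at most $c$ changes.

A cycle lasts at most
$$\frac{156\lambda\sigma}{c}+1\ \le\ \frac{13n}{sc}+1\ \le\ \frac{s-2}{\nu}$$
rounds. Every gate is used only within one cycle of being built, hence within its lifetime.

Blocks $1$ and $6$ of a junction are central blocks of sections, which are safe after phase 1 by Lemma 7. Blocks $1$ and $6$ of a section either lie at an end of the line or are central blocks of junctions, which are safe after phase 3 by Lemma 8. So the cycle can always continue.

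Block $5$ of the last section is affected only by phase 1, and is therefore always safe. After every round it contains a gate with $P(y)\ge B(y)=T$. All nodes to the right of that gate are empty.

Against a deterministic algorithm, the adversary can compute the tilts in advance. With $\lambda=\Theta(\log n)$, a single block satisfies the conclusion of Lemma 6 with positive probability. The adversary picks such reversals whenever it builds a block, and never fails. ∎

### 4.2 Reaching the threshold

For $\omega\ge0$, define the potential
$$\Phi_\omega(w)=\sum_v\big(\max\{|w(v)-\mu|-\omega,\ 0\}\big)^2 .$$

**Trials.** A *trial* with parameters $(\omega,Q,\Delta)$ works as follows. Each node sets
$$x(v)=\operatorname{sign}(w(v)-\mu)\cdot\max\{|w(v)-\mu|-\omega,\ 0\},$$
so that $\|x\|^2=\Phi_\omega(w)$. The nodes run $\mathsf{Mix}(Q,\Delta)$ on these values for the $R$ rounds of Proposition 4. Whenever two nodes swap values, they also swap loads. Whenever they average values, they split their total load evenly, and a fair coin assigns the odd unit if there is one.

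These operations keep the loads integral and nonnegative. They never increase the gap, and by convexity they never increase any $\Phi_\omega$.

**The algorithm.** A *stage* consists of $\lceil n/R\rceil$ consecutive trials with the same parameters. Let
$$\Delta_0=C_0\sqrt{cK}\,\log^{5/2}n$$
for a large constant $C_0$.

> 1. Set $\omega=0$ and $Q=16n$. Let $\Delta=2^i\Delta_0$ for the least $i\ge0$ with $Q\Delta^2\ge T^2$.
> 2. While $\Delta>\Delta_0$: run a stage, and set $\Delta\leftarrow\Delta/2$.
> 3. While $Q\ge1$: run a stage, and set $\omega\leftarrow\omega+6\Delta$ and $Q\leftarrow Q/32$.

Line 2 balances most of the nodes. Line 3 removes the outliers, using shorter and shorter trials that leave the adversary fewer and fewer choices.

The swaps and exact averages of a trial compose to a doubly stochastic matrix $A$. If the trial changes the loads from $w$ to $w'$, its *rounding error* is $\xi=w'-Aw$. Put $\theta=2\sqrt{\ln(2n)}$, and let
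$$Z=\sum_{v:\,|\xi(v)|>\theta}\xi(v)^2 .$$

**Lemma 9.** *If the initial loads and all graphs of a trial are fixed, then $\mathbb E\,e^{Z/4}\le e$.*

*Proof.* Since $\mathsf{Mix}$ is deterministic and looks only at the values, its pairwise operations form a fixed sequence of symmetric matrices $A_1,\dots,A_\ell$. Operation $k$, on nodes $u$ and $v$, applies $A_k$ to the loads and then adds $\varepsilon_k(e_u-e_v)$. Given the past, $\varepsilon_k$ is either $0$ or uniform on $\{\pm\frac12\}$, and it is $0$ for a swap.

Fix a vector $y$, and let $y_k=A_{k+1}\cdots A_\ell\,y$. Put $a_k=y_k(u)-y_k(v)$ if operation $k$ is an average, and $a_k=0$ otherwise. Then
$$\langle y,\xi\rangle=\sum_k\varepsilon_ka_k\qquad\text{and}\qquad\|y_{k-1}\|^2=\|y_k\|^2-a_k^2/2 .$$
Hence $\sum_ka_k^2\le2\|y\|^2$, and
$$\mathbb E\,e^{\langle y,\xi\rangle}\le\prod_k\cosh(a_k/2)\le e^{\|y\|^2/4}.$$

Average this over a standard Gaussian vector $y$ supported on a set $S$ of nodes. This gives $\mathbb E\,e^{\|\xi_S\|^2/2}\le2^{|S|/2}$. For $S=\{v:|\xi(v)|>\theta\}$, we have $Z/4\le\|\xi_S\|^2/2-\theta^2|S|/4$. Summing over all possible sets $S$,
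$$\mathbb E\,e^{Z/4}\le\sum_S\big(\sqrt2\,e^{-\theta^2/4}\big)^{|S|}=\Big(1+\frac{\sqrt2}{2n}\Big)^n\le e.\qquad∎$$

Call a trial *quiet* if it contains at most $2cR$ changes, and *bad* if it is quiet and $Z>Q\Delta^2/32$.

**Lemma 10.** *Let $1\le Q\le16n$ and $\Delta\ge\Delta_0$. Against any adaptive adversary, a trial is bad with probability at most $e^{-\Delta^2/256}$.*

*Proof.* Condition on the execution before the trial, including the last graph. For the very first trial, condition on the first graph. The graphs of a quiet trial are then determined by a list of at most $2cR$ pairs (round, edge). The number of such lists is at most
$$(n^2R+1)^{2cR}=\exp\big(O(Q\,cK\log^5n)\big).$$

Draw a coin in advance for each node and round. Each list defines a run with these coins, and by Lemma 9 that run is bad with probability at most $e^{1-Q\Delta^2/128}$. If the actual trial is quiet, it coincides with one of these runs. For large $C_0$, the union bound is at most $e^{-Q\Delta^2/256}$. ∎

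**Theorem 11.** *Let $n^{-1/3}\le c\le n$ and $T\ge2$. In the model of Section 2, against any adaptive adversary of churn $c$, the above matching-based algorithm stops after $O(n^{3/2}\sqrt c\,\log^4n\,\log T)$ rounds. With probability at least $1-1/n$, its final gap is $O(n^{1/4}c^{3/4}\log^{7/2}n)$.*

*Proof.* A stage has at most $n$ trials. There are $O(\log n)$ stages with $\Delta=\Delta_0$, and at most one for each larger value $2^i\Delta_0$. By Lemma 10, with probability at least $1-1/n$ no trial is bad. Assume this.

A stage of $u\ge n$ rounds contains at most $cn\lceil u/n\rceil\le2cu$ changes, so one of its trials is quiet.

We claim that $\Phi_\omega(w)\le Q\Delta^2$ holds whenever the parameters have just been set. Initially, $\Phi_0(w)\le T^2\le Q\Delta^2$. Suppose that the claim holds at the start of a stage. Potentials never increase, so it also holds at the start of the stage's quiet trial, and it suffices to establish the next bound at the end of that trial.

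Write $w-\mu\mathbf1=x+z$, where $\|z\|_\infty\le\omega$. Then
$$w'-\mu\mathbf 1=Ax+Az+\xi .$$
Here $\|Az\|_\infty\le\omega$, and $Ax$ has gap at most $\Delta$ by Proposition 4.

**Stages in line 2.** We have $z=0$, and $x$ has mean zero, so $\|Ax\|^2\le n\Delta^2$. Also $\|\xi\|^2\le n\theta^2+Z\le n\Delta^2$. Hence
$$\Phi_0(w')\le4n\Delta^2=16n(\Delta/2)^2 .$$

**Stages in line 3.** The mean of $x$ has absolute value at most $\sqrt{Q/n}\,\Delta\le4\Delta$, so $\|Ax\|_\infty\le5\Delta$. Thus $|w'(v)-\mu|\le\omega+5\Delta+|\xi(v)|$ for every $v$. Since $\theta\le\Delta$,
$$\Phi_{\omega+6\Delta}(w')\le Z\le(Q/32)\,\Delta^2 .$$

This proves the claim. At the end, $Q<1$ and $\omega=O(\Delta_0\log n)$, so every load is within $\omega+\Delta_0$ of $\mu$. This is the stated gap.

A stage takes at most $n+R$ rounds. Line 2 has $O(\log T)$ stages, each of $O(nK\log^4n)$ rounds. In line 3 the values of $Q$ decrease geometrically, so its stages take $O(nK\log^4n)$ rounds in total. ∎

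## 5 Discussion

Theorems 5 and 11 show that the obstruction found in [8] shrinks as the network slows down, but remains polynomial at one change per round. Adaptivity is essential for this. If the graphs are fixed in advance, Lemma 10 needs no union bound. The same algorithm with $\Delta_0=\Theta(\sqrt{\log n})$ then reaches gap $O(\log^{3/2}n)$ for every $c$ in our range.

Three questions remain open. First, our bounds differ by polylogarithmic factors, and in particular they do not determine the largest churn that allows gap $1$. Second, for $c$ below logarithmic, our adversary makes its changes in batches of $O(\log(nt))$. We do not know whether a strict limit of $O(1)$ changes in every round also forces a gap near $n^{1/4}$. Third, our algorithm uses randomness only to assign odd units. Can a deterministic algorithm reach the same threshold?

## References

1. B. Awerbuch, A. V. Goldberg, M. Luby and S. A. Plotkin. Network decomposition and locality in distributed computation. FOCS 1989.
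2. O. Ben-Eliezer, R. Jayaram, D. P. Woodruff and E. Yogev. A framework for adversarially robust streaming algorithms. PODS 2020.
3. P. Berenbrink, R. Elsässer, T. Friedetzky, H. Hosseinpour, D. Kaaser, P. Kling and T. Sauerwald. (Almost) perfect discrete iterative load balancing. arXiv:2510.15473.
4. P. Diaconis, S. Holmes and R. M. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*, 2000.
5. M. Dinitz, J. T. Fineman, S. Gilbert and C. Newport. Load balancing with bounded convergence in dynamic networks. INFOCOM 2017.
6. D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin and A. Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824.
7. T. Friedrich and T. Sauerwald. Near-perfect load balancing by randomized rounding. STOC 2009.
8. S. Gilbert, U. Meir, A. Paz and G. Schwartzman. On the complexity of load balancing in dynamic networks. SPAA 2021. arXiv:2105.13194.
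9. A. D. Kshemkalyani, A. R. Molla and G. Sharma. Efficient dispersion of mobile robots on dynamic graphs. ICDCS 2020.
10. D. Metelev, A. Beznosikov, A. Rogozin, A. Gasnikov and A. Proskurnikov. Decentralized optimization over slowly time-varying graphs: algorithms and lower bounds. arXiv:2307.12562.
11. D. Metelev, A. Rogozin, D. Kovalev and A. Gasnikov. Is consensus acceleration possible in decentralized optimization over slowly time-varying networks? arXiv:2301.11817.
12. A. Nedić, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Transactions on Automatic Control*, 2009. arXiv:0711.4179.
13. R. Preis. Linear time 1/2-approximation algorithm for maximum weighted matching in general graphs. STACS 1999.
14. T. Sauerwald and H. Sun. Tight bounds for randomized load balancing on arbitrary network topologies. FOCS 2012. arXiv:1201.2715.
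15. A. Saxena, T. Kaur and K. Mondal. Balanced dispersion on time-varying dynamic graphs. arXiv:2410.04050.
16. D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 1983.
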